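# Informing the Smaller of Two Lenders: Arbitrary Supplies and Uniform Fee Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two lenders who compete for randomly arriving borrowers with reusable units, when only one of them observes its rival's available supply. Atanasov, Mallmann-Trenn and Ventre showed that informing the smaller lender can yield a higher total payoff than informing the larger. Their theorem requires the smaller lender to own one unit and permits only two fees. We remove both restrictions, comparing the pure stationary equilibria of highest total payoff as they do. Take any unequal supplies and any finite fee set whose two highest fees are at least as close as any other pair, such as a uniform grid. Informing the smaller lender is then strictly better on a nonempty open set of rates if and only if the second-highest fee exceeds half the highest. When this condition holds and returns are sufficiently slow, informing the larger lender is better at low demand, informing the smaller is better on an intermediate interval, and the two are equivalent at high demand. We also show that the slow-return assumption cannot be dropped.

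**Additional Key Words and Phrases:** dynamic lending games; information assignment; reusable resources; tick size.

## 1 Introduction

Suppose a platform can show one of two competing lenders how many units its rival has left. Every borrower is served while a unit remains, so the choice has no effect on the volume of lending. It does affect fees. The informed lender can adjust its quote to its rival's position, whereas the uninformed lender must use one quote across situations that it cannot tell apart.

Atanasov, Mallmann-Trenn and Ventre [2] introduced this game and found that the lenders may jointly earn more when the information goes to the smaller one. Their Theorem 1 proves this on an open set of rates for supplies $(m,1)$ and two fees $p_H/2<p_L<p_H$. In that setting, an uninformed smaller lender has just two strategies, and they can be checked in turn.

With more units and fees, the number of strategies grows exponentially. A low quote at one supply level changes the incentives at every higher level, and the informed lender may prefer to give up a borrower rather than match. Ranking the two assignments then requires a bound on all equilibria in which the larger lender is informed. We obtain one by bounding the informed lender's opportunity cost uniformly over its rival's strategies.

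**Our contribution.** As in [2], all comparisons are between the pure stationary equilibria of highest total payoff.

*Notation.* The supplies are $c_1>c_2\ge1$. Only the larger lender is informed under $AO$, and only the smaller under $OA$. The highest fee is scaled to $1$ and the second-highest is $\alpha$. A fee set is *regular* if distinct fees differ by at least $1-\alpha$. All two-fee sets and all equally spaced grids are regular.

1. For all unequal supplies and every regular fee set, $OA$ yields more than $AO$ on a nonempty open set of rates exactly when $\alpha>\frac12$. For $\alpha\le\frac12$, their payoffs are equal at all rates (Theorem 1).

2. For all unequal supplies, every finite fee set with $\alpha>\frac12$, and all positive return and discount rates, $AO$ yields more than $OA$ at sufficiently low demand (Proposition 1). With regular fees and sufficiently slow returns, demand therefore reverses the ranking (Corollary 1). Example 1 of [2] proves such a reversal for one game with supplies $(2,1)$.

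3. Slow returns are needed in general. If $c_2\ge2$ and $c_1\ge c_2+2$, then for any given positive return and discount rates there is a two-fee set with $\alpha>\frac12$ for which $OA$ never yields more than $AO$ (Proposition 2).

Unlike [2], we do not give an explicit bound on how slow returns must be.

**Related literature.** We take from [2] the model, the invariance of total lending, and the plan of solving the game without returns before perturbing it. The idea of choosing demand so that undercutting pays only in the initial state is also theirs, and our equilibria reduce to theirs when $c_2=1$ and there are two fees. The new ingredients are the uniform opportunity-cost bound, its use to control every $AO$ equilibrium, and a coupling of two equilibria that allocate borrowers differently.

Opportunity costs are a standard tool in price competition with depleting stocks; see Dudey [3] and Martínez-de-Albéniz and Talluri [6], where stocks are publicly known. Garcia, Janssen and Shopova [4] study private capacities and unilateral disclosure, with sellers who form beliefs. Rong, Qin and An [8] compute approximate equilibria with reusable resources.

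Our uninformed lender chooses a memoryless policy under partial observation, as in [9], so its quotes need not be optimal state by state. Lemma 2 is the identity used in [2, Appendix A.2], a form of the performance difference lemma [5]. The low-demand argument uses the familiar equilibria of one-shot Bertrand competition on a grid; see, for example, [1, Section 4.1].

## 2 Model

We use the two-lender game of [2]. Borrowers arrive at Poisson rate $\lambda>0$ and each wants one unit. Loans end independently at exponential rate $\mu>0$, and payments are discounted at rate $\delta>0$. The proofs also use the limiting game with $\mu=0$.

### 2.1 Lenders and supply

We label the lenders by their information. The uninformed lender $O$ owns $u$ units and the informed lender $A$ owns $v$. Thus
$$
(u,v)=(c_1,c_2)\ \text{ under } OA,\qquad (u,v)=(c_2,c_1)\ \text{ under } AO.
$$
Put $C=u+v$. A state $(x,y)$ lists the available units of $O$ and $A$, **in that order**. Play starts at $s^0=(u,v)$. A state is *contested* if $x,y\ge1$, and *level* $x$ is the set of states with first coordinate $x$.

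### 2.2 Lending mechanism

The fee set $P\subset(0,1]$ is finite, has at least two elements, and contains $1$. With $\alpha$ its second-largest element, put
$$
h=1-\alpha,\qquad \kappa=2\alpha-1=\alpha-h .
$$
If $P$ is regular, every fee below $\alpha$ is at most $\kappa$.

A strategy of $O$ is a list of fees $p(1),\dots,p(u)$, one for each positive level. Level $x$ is *high* if $p(x)=1$ and *low* otherwise. A strategy of $A$ gives a fee for each state with $y\ge1$. The cheaper available lender wins the borrower and collects its quote at once. A fair coin settles ties, and a borrower who finds no unit leaves. Write $p_i(s)$ and $a_i(s)$ for lender $i$'s quote and winning probability.

### 2.3 State transitions

Under a profile $\sigma$, bookings lower $x$ and $y$ at rates $\lambda a_O$ and $\lambda a_A$. Returns raise them at rates $\mu(u-x)$ and $\mu(v-y)$. Let $Q(\sigma)$ be the generator. When $\mu>0$, every state can be reached under every profile, through $C$ bookings followed by suitable returns.

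### 2.4 Payoffs and state values

Lender $i$ earns at rate $r_i=\lambda a_ip_i$. Its discounted values $V_i(\cdot,\sigma)$ solve
$$
[\delta\,\mathrm{Id}-Q(\sigma)]V_i=r_i. \tag{1}
$$
They are continuous in the rates, including at $\mu=0$, and depend only on $\lambda/\delta$ and $\mu/\delta$. Let $z_s(\sigma)$ be the expected discounted time in $s$, starting from $s^0$.

In a contested state, the *opportunity costs* of winning are
$$
k_A(x,y)=V_A(x-1,y)-V_A(x,y-1),\qquad
k_O(x,y)=V_O(x,y-1)-V_O(x-1,y).
$$

### 2.5 Equilibrium

A profile is an equilibrium if neither lender can raise its value at $s^0$ by changing any or all of its quotes. When regime $R$ has an equilibrium, $\pi^R$ is the largest total payoff among its equilibria.

## 3 Results

We begin with three lemmas that hold for every fee set.

**Lemma 1 (Total lending invariance [2, Lemma 1]).** *Total available supply is a Markov chain whose law does not depend on the profile or the regime. Neither does the expected discounted number $B$ of bookings.*

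Total payoff is therefore $B-L(\sigma)$, where the *shortfall* $L(\sigma)$ is the expected discounted sum of $1-\text{fee}$ over all bookings.

**Lemma 2 (Comparing profiles).** *Let $\sigma$ and $\tilde\sigma$ be profiles, and compute $k_i$ under $\sigma$. Define*
$$
D_i=\begin{cases}
\tilde a_i(\tilde p_i-k_i)-a_i(p_i-k_i)&\text{in contested states},\\
\tilde p_i-p_i&\text{where only $i$ is available},\\
0&\text{elsewhere}.
\end{cases}
$$
*Then $V_i(s^0,\tilde\sigma)-V_i(s^0,\sigma)=\lambda\sum_s z_s(\tilde\sigma)D_i(s)$. The same holds from any other initial state, with the corresponding state times.*

*Proof.* By (1), $(\delta\,\mathrm{Id}-\tilde Q)(\tilde V_i-V_i)=\tilde r_i-r_i+(\tilde Q-Q)V_i=\lambda D_i$. The rows of $(\delta\,\mathrm{Id}-\tilde Q)^{-1}$ are the discounted state times. ∎

Call $A$'s strategy *locally optimal* if it quotes $1$ when alone and maximises $a_A(p_A-k_A)$ in each contested state. Against a fixed rival, $A$ faces a finite discounted Markov decision problem, so such a strategy exists [7, Chapter 6]. By Lemma 2, it is a best response from every state. Conversely, when $\mu>0$ every best response is locally optimal, because all state times are positive.

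Suppose $A$ quotes $1$ when alone, and abbreviate $k=k_A$. In contested states put
$$
G=a_A(p_A-k),\qquad H=k+G,
$$
and set $G(x,0)=0$ and $H(0,y)=1$. At an arrival in $(x-1,y)$, the expected fee plus continuation value of $A$ is $V_A(x-1,y-1)+H(x-1,y)$. In $(x,y-1)$ it is $V_A(x-1,y-1)+G(x,y-1)$. Subtracting these two rows of (1) gives, for contested $(x,y)$,
$$
\begin{aligned}
(\delta+\lambda+C\mu)k(x,y)={}&\lambda\,[H(x-1,y)-G(x,y-1)]\\
&+\mu\,[(u-x)k(x+1,y)+(v-y)k(x,y+1)+(x+y-1)k(x,y)].
\end{aligned}\tag{2}
$$

Let $\bar\sigma$ be the profile in which all quotes are $1$. Let $\tau$ be the first time that some lender has no available unit under $\bar\sigma$, and define
$$
\theta_\mu(s)=\mathbb E_s\big[e^{-(\mu+\delta)\tau}\big].
$$

**Lemma 3 (The highest fee).** *Under $\bar\sigma$, we have $k_A=k_O=\theta_\mu$. If $\theta_\mu\ge\kappa$ in every contested state, then $\pi^{OA}=\pi^{AO}=B$. This holds in particular when*
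$$
\kappa\le\left(\frac{\lambda}{\lambda+\delta+(C+1)\mu}\right)^{C}. \tag{3}
$$

*Proof.* Extend $k$ by $1$ to uncontested states. Under $\bar\sigma$ we have $G=(1-k)/2$ and $H=(1+k)/2$. Equation (2) becomes $(\mu+\delta)k=Q(\bar\sigma)k$ on contested states, whose unique solution is $\theta_\mu$. By Lemma 1, $V_O+V_A$ depends only on $x+y$, so $k_O=k_A$.

Quoting $q\le\alpha$ in a contested state gives
$$
D_i=q-\theta_\mu-\tfrac12(1-\theta_\mu)\le\tfrac12(\kappa-\theta_\mu).
$$
Lowering a quote when alone gives $D_i<0$. If $\theta_\mu\ge\kappa$, Lemma 2 shows that $\bar\sigma$ is an equilibrium in both regimes, and its shortfall is zero.

Finally, $\theta_\mu$ is the probability that $\tau$ precedes an independent exponential clock of rate $\mu+\delta$. This happens whenever $C$ arrivals precede that clock and all returns. The right side of (3) is therefore a lower bound on $\theta_\mu$. ∎

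### 3.1 Information assignment

**Theorem 1 (Informing the smaller lender, for arbitrary supplies).** *Let $c_1>c_2\ge1$ and let $P$ be regular.*

1. *If $\alpha>\frac12$, there is a nonempty open set of positive rates $(\lambda,\mu,\delta)$ on which both regimes have pure stationary equilibria and $\pi^{OA}>\pi^{AO}$. It contains every triple for which $\beta=\lambda/(\lambda+\delta)$ satisfies (C1)–(C3) below and $\mu/\delta$ is sufficiently small, given $\beta$.*
2. *If $\alpha\le\frac12$, then $\pi^{OA}=\pi^{AO}$ at all positive rates.*

*Proof.* Part 2 follows from Lemma 3, since $\kappa\le0$. For part 1, we have $0<\kappa<1$. Steps 1–4 take $\mu=0$.

**1. Opportunity costs at the highest fee.** Write $\theta=\theta_0$ and $\rho=\beta/(2-\beta)$. In a sequence of fair coin tosses, let $T_x$ be the time of the $x$th head and $T'_y$ the time of the $y$th tail. Then
$$
\theta(x,y)=\mathbb E\,\beta^{\min(T_x,T'_y)},\qquad \mathbb E\,\beta^{T_x}=\rho^x .
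$$
Thus $\theta=1$ on the axes, and elsewhere
$$
\theta(x,y)=\tfrac\beta2\,[\theta(x-1,y)+\theta(x,y-1)]. \tag{4}
$$
We use three properties.

- **(a)** The function $\theta$ is symmetric. It decreases strictly in each coordinate when the other is positive.
- **(b)** We have $\theta(x,y)\ge\rho^x$, and $\theta(x,y)-\rho^y$ is nondecreasing in $y$.
- **(c)** For fixed $x+y$, the function $\theta$ is nondecreasing in $|x-y|$.

The coin representation gives (a) and the first part of (b). The second part follows from $\theta(x,y)-\rho^y=\mathbb E(\beta^{T_x}-\beta^{T'_y})^+$.

For (c), put $\Delta(x,y)=\theta(x+1,y-1)-\theta(x,y)$ for $x\ge y-1\ge0$. Symmetry gives $\Delta(y-1,y)=0$, and clearly $\Delta(x,1)\ge0$. For $x\ge y\ge2$, the function $\Delta$ satisfies recursion (4). Hence $\Delta\ge0$ by induction.

For $x\ge1$ define
$$
b(x,y)=\tfrac\beta2\,[1+\theta(x-1,y)],
$$
which is nonincreasing in $y$. Choose $\beta\in(0,1)$ such that:

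- **(C1)** $\theta(c_1,c_2)<\kappa<\theta(c_1-1,c_2)$;
- **(C2)** $\kappa-\theta(c_1,c_2)<h(1-\beta)$, if $|P|\ge3$;
- **(C3)** $b(u,y)\ne\alpha$ for $1\le y\le v$, in both regimes.

We show at the end that this is possible. Property (c) gives $\theta(c_1,c_2-1)\ge\theta(c_1-1,c_2)$. By (a) and (C1), in both regimes,
$$
\theta(s^0)<\kappa<\theta(s)\qquad\text{for all }s\ne s^0. \tag{5}
$$

**2. The informed lender's response to any strategy.** Fix any strategy of $O$ and a locally optimal response. Equation (2) reduces to
$$
k(x,y)=\beta\,[H(x-1,y)-G(x,y-1)]. \tag{6}
$$
Put $w=2H-1$ in contested states and $w=1$ on the axes.

On a high level, $G=\max\{(1-k)/2,\ \alpha-k\}$. Lender $A$ matches if $k>\kappa$ and undercuts at $\alpha$ if $k<\kappa$. Moreover, $w=\max\{k,\kappa\}$ and $G\ge(1-w)/2$. The last inequality also holds at $y=0$, so
$$
k(x,y)\le\tfrac\beta2\,[w(x-1,y)+w(x,y-1)]\qquad\text{on high levels}. \tag{7}
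$$
On a low level, $A$ can lose by quoting $1$, so $G\ge0$. It can win only at a fee of at most $\alpha$, so $H\le\max\{k,\alpha\}$. Hence
$$
k(x,y)\le\tfrac\beta2\,[1+w(x-1,y)],\qquad w\le\max\{\kappa,\,2k-1\}\qquad\text{on low levels}. \tag{8}
$$
In every contested state, therefore,
$$
w(x,y)\le\max\Big\{\kappa,\ \tfrac\beta2[w(x-1,y)+w(x,y-1)],\ \beta w(x-1,y)-(1-\beta)\Big\}. \tag{9}
$$

By (4), property (a) and $\beta-\rho\le1-\beta$,
$$
\theta(x,y)\ge\rho\,\theta(x-1,y)\ge\beta\theta(x-1,y)-(1-\beta).
$$
Induction on $x+y$, using (4), (5) and (9), now gives $w\le\theta$ away from $s^0$. Substitution in (7) and (8) yields bounds that hold for every strategy of $O$:
$$
k\le\theta\ \text{ on high levels},\qquad k\le b\ \text{ on low levels}. \tag{10}
$$

We need more detail up to the lowest low level $j$.

- **(I1)** Below level $j$, we have $k=\theta$ and $A$ strictly prefers to quote $1$. If no level is low, this holds in every contested state except $s^0$, where $A$ quotes $\alpha$.
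- **(I2)** On level $j$, we have $k\ge\theta$.
- **(I3)** If $y\ge1$ and $b(j,y)>\alpha$, then $A$ strictly prefers losing in $(j,y)$, so it quotes above $p(j)$.

Statement (I1) follows by induction from (4)–(6). It gives
$$
k(j,y)=b(j,y)-\beta G(j,y-1).
$$
For (I2), use induction on $y$. If $k(j,y-1)\ge\theta(j,y-1)$, then (5) gives
$$
G(j,y-1)\le\max\{0,\ \alpha-\theta(j,y-1)\}\le\tfrac12[1-\theta(j,y-1)].
$$
This bound also holds for $G(j,0)=0$. By (4), it implies $k(j,y)\ge\theta(j,y)$.

For (I3), note that $b(j,y')>\alpha$ for all $1\le y'\le y$. Starting from $G(j,0)=0$, induction gives $k(j,y')=b(j,y')>\alpha\ge p(j)$ and $G(j,y')=0$.

**3. An equilibrium in each regime.** Define $\sigma^*$ as follows.

| Lender | Quotes $\alpha$ | Quotes $1$ |
|---|---|---|
| Uninformed | when $x=u$ | otherwise |
| Informed | when $x=u$ and $b(u,y)<\alpha$ | otherwise |

The quotes tie in $s^0$, because (4) and (5) give
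$$
b(u,v)=\theta(s^0)+\tfrac\beta2[1-\theta(u,v-1)]<\kappa+h=\alpha .
$$

*The informed lender.* Take any locally optimal response to $\sigma^*_O$ and apply Step 2 with $j=u$. By (I1) and (I3), the quote $1$ is uniquely optimal wherever $\sigma^*$ prescribes it. In the remaining states, (I2) and (10) give $\theta(s^0)\le k<\alpha$. Matching yields $(\alpha-k)/2>0$, so it beats losing. A lower fee, if there is one, yields at most $\kappa-k$. This is less than $(\alpha-k)/2$, since (C2) gives $k>\kappa-h$. Thus $\sigma_A^*$ is the only locally optimal response, and each of its quotes is strictly optimal.

*The uninformed lender.* Apply Lemma 2 with reference profile $\bar\sigma$. Under any profile, $O$ earns $V_O(s^0,\bar\sigma)$ minus the expected discounted sum, over arrivals with $x\ge1$, of the *charge*
$$
\chi=\big(\tfrac12-a_O\big)(1-\theta)+a_O\,(1-p(x)). \tag{11}
$$
The charge is zero for a tie at $1$. It is $(1-\theta)/2$ for a certain loss and $(1+\theta)/2-p(x)$ for a certain win.

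Lender $O$ makes exactly one booking on each positive level, and $\chi\le a_O(1-p(x))$ whenever $a_O\ge\frac12$. This gives the following bound.

- **(U)** If $a_O\ge\frac12$ in all states visited on level $x$, the expected charges on that level, discounted to the time of entry, are at most $\beta(1-p(x))$. If the first borrower there meets a tie, they are at most $\frac12\beta(1+\beta)(1-p(x))$.

Against $\sigma_A^*$, a level $x<u$ carries zero charge if it is high. By (5), it carries a positive charge if it is low. Every level is visited, and quotes below $u$ do not affect play on level $u$. So a best response has $p(x)=1$ for all $x<u$. The possible total charges are then:

| $p(u)$ | Expected discounted charges |
|---|---|
| $\alpha$ | at most $\frac12\beta(1+\beta)h$, by (U) |
| $1$ | at least $\frac12\beta[1-\theta(s^0)]>\beta h$, by (5) |
| at most $\kappa$ | at least $\beta\big[h-\frac12(\kappa-\theta(s^0))\big]>\frac12\beta(1+\beta)h$, by (C2) |

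Hence $\sigma_O^*$ is the unique best response.

Under $\sigma^*$, bookings pay $\alpha$ on level $u$ and $1$ elsewhere. Let $d$ be the number of $y\in\{1,\dots,v\}$ with $b(u,y)<\alpha$. These are the $d$ largest values of $y$. Booking number $i+1$ occurs on level $u$ with probability $2^{-i}$ if $i\le d$, and with probability zero otherwise. Therefore
$$
L(\sigma^*)=h\beta\sum_{i=0}^{d}\Big(\frac\beta2\Big)^i<\frac{2h\beta}{2-\beta}<h\beta(1+\beta). \tag{12}
$$

**4. All other candidates under $AO$.** Now let $u=c_2<v=c_1$. Call a profile a *candidate* if, at $\mu=0$, lender $A$ is locally optimal and $O$ plays a best response from $s^0$. We show that every candidate $\sigma\ne\sigma^*$ satisfies
$$
L(\sigma)>L(\sigma^*). \tag{13}
$$

*Case 1: $p(u)<\alpha$.* The first booking pays at most $\kappa$. Thus $L(\sigma)\ge2h\beta$, and (12) gives (13).

*Case 2: $p(u)=\alpha$.* By (10), we have $k<\alpha$ in the $d$ states where $\sigma_A^*$ matches $\alpha$. Lender $A$ therefore wins with probability at least $\frac12$ in each of them. For $i\le d$, booking $i+1$ occurs on level $u$ with probability at least $2^{-i}$. Level $u$ alone thus contributes a shortfall of at least $L(\sigma^*)$.

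Since $\sigma\ne\sigma^*$, Step 3 implies that another level is low. That level is visited and adds a positive shortfall.

*Case 3: $p(u)=1$.* By (5) and (10), $A$ wins the first borrower at fee $\alpha$. We show that it also wins the second at fee $\alpha$. This gives $L(\sigma)\ge h\beta(1+\beta)$, and (13) follows from (12).

First, some level is low. Otherwise (I1) shows that $O$ bears a charge of $\frac12\beta[1-\theta(s^0)]>\beta h$. By (U), switching to $p(u)=\alpha$ would reduce its total charge to at most $\beta h$. Let $j<u$ be the lowest low level.

Next, we claim that
$$
b(j,v-1)\le\alpha. \tag{14}
$$
Suppose not, and let $p^+$ be the next fee above $p(j)$. Regularity gives $p^+\ge p(j)+h$. Play enters level $j$ in a state $(j,y)$ with $y\le v-1$. By (I3), $A$ quotes at least $p^+$ in every such state where it is available. So $O$ wins the next borrower. Discounted to the time of entry, its charge is
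$$
\beta\Big[\frac{1+\theta(j,y)}2-p(j)\Big]>\beta\,[\alpha-p(j)].
$$
If $O$ raises $p(j)$ to $p^+$, it still wins with probability at least $\frac12$ in each of these states. By (U), its charges on the level are then at most $\beta(1-p^+)\le\beta[\alpha-p(j)]$. Earlier play is unchanged, and later charges vanish by (I1). The deviation is profitable, which proves (14).

We now carry (14) up to level $u$. Put
$$
\varepsilon=\kappa-\rho^{v-1},\qquad f(y)=\varepsilon+\rho^y\quad(0\le y\le v-1).
$$
Since $u<v$, property (b) gives $\kappa>\theta(u,v)\ge\rho^u\ge\rho^{v-1}$. Thus $\varepsilon>0$, $f(0)>1$ and $f\ge\kappa$. For $y\ge1$,
$$
\tfrac\beta2\,[f(y)+f(y-1)]=\beta\varepsilon+\rho^y<f(y). \tag{15}
$$
By (14) and (b), for $1\le y\le v-1$,
$$
2b(j,y)-1\le\kappa+\beta\,[\theta(j-1,y)-\theta(j-1,v-1)]\le\kappa+\rho^y-\rho^{v-1}=f(y).
$$
Together with (8) and (10), this gives $w(j,y)\le f(y)$. Induction using (9) and (15) extends the bound to
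$$
w(x,y)\le f(y)\qquad(j\le x\le u,\ \ 0\le y\le v-1).
$$
Level $u$ is high, so (7) and (15) give $k(u,v-1)<f(v-1)=\kappa$. Hence $A$ undercuts in $(u,v-1)$, as required.

**5. Positive returns.** Fix $(\lambda_0,\delta_0)$ giving the chosen $\beta$. There are finitely many profiles, and their values are continuous in the rates. The following statements therefore hold throughout a neighbourhood of $(\lambda_0,0,\delta_0)$, intersected with $\{\mu>0\}$.

- The strict inequalities of Step 3 persist, so $\sigma^*$ is an equilibrium in each regime. Its quotes remain those defined at the chosen $\beta$.
- An $AO$ profile that is not a candidate strictly violates local optimality for $A$ or optimality for $O$. The violation persists, so that profile is not an equilibrium.
- Inequality (13) persists for every other candidate.

Write $\sigma^{OA}$ and $\sigma^{AO}$ for the two versions of $\sigma^*$. On this open set,
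$$
\pi^{AO}=B-L(\sigma^{AO}),\qquad \pi^{OA}\ge B-L(\sigma^{OA}). \tag{16}
$$

**6. Total lender payoff.** Describe a state by the outstanding loans $(n,i)=(u-x,\,v-y)$. Under both profiles, shortfall accrues at rate $\lambda h$ when $n=0$ and at rate zero otherwise.

Consider a pair $(n,i)$ that is feasible in both regimes, so that $n,i\le c_2$. We claim that $O$'s winning probability is at least as large under $\sigma^{OA}$ as under $\sigma^{AO}$.

Under $\sigma^{OA}$ it is at least $\frac12$, since $n<c_1$. Under $\sigma^{AO}$ it exceeds $\frac12$ only if $n=0$ and $b(c_2,c_1-i)>\alpha$, which forces $i\ge1$. Suppose this is the case. If $i=c_2$, then $O$ is alone under $OA$ and wins. If $1\le i<c_2$, property (c) gives
$$
\theta(c_1-1,\,c_2-i)\ge\theta(c_2-1,\,c_1-i),
$$
because the coordinate sums agree and $c_1-c_2+(i-1)\ge|c_1-c_2-(i-1)|$. Thus $b(c_1,c_2-i)>\alpha$, and $O$ again wins with certainty under $\sigma^{OA}$. This proves the claim.

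By Lemma 1, we may run both chains on the same path of total outstanding loans $N=n+i$. At each booking, use a common uniform variable to decide whether $O$ wins. At each return, draw a common uniform index in $\{1,\dots,N\}$, and assign the return to $O$ if the index is at most $n$.

This coupling preserves $n^{OA}\ge n^{AO}$. When the counts are equal, the claim handles bookings and the common index handles returns. When they differ, one event changes their difference by at most one.

It follows that $n^{OA}=0$ implies $n^{AO}=0$. Moreover, when the $AO$ chain has $(n,i)=(0,c_1)$, the $OA$ chain has $n\ge c_1-c_2>0$. That $AO$ state is $(x,y)=(c_2,0)$, and it is reachable because $\mu>0$. By (16),
$$
\pi^{OA}-\pi^{AO}\ \ge\ \lambda h\,z_{(c_2,0)}(\sigma^{AO})\ >\ 0 .
$$

**Nonempty parameter region.** As $\beta$ runs from $0$ to $1$, the polynomial $\theta(c_1,c_2)$ increases strictly from $0$ to $1$. Let $\beta_*$ be the point at which it equals $\kappa$. There, $\theta(c_1-1,c_2)>\kappa$ by (a). Conditions (C1) and (C2) therefore hold on an open interval immediately below $\beta_*$. Each $b(u,y)$ increases strictly in $\beta$, so (C3) removes only finitely many points. ∎

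For $c_2=1$, the function $g_j$ of [2] equals $[1+\theta(j,1)]/2$. With two fees, (C1) is then their condition $g_m<\alpha<g_{m-1}$, and (C2) and (C3) impose nothing further.

**Example 1 (Supplies $(3,2)$ and four fees).** Let $P=\{\frac14,\frac12,\frac34,1\}$ and $\lambda/\delta=\frac72$. Then $\beta=\frac79$ and $\kappa=\frac12$, while
$$
\theta(3,2)=\tfrac14\beta^2+\tfrac38\beta^3+\tfrac38\beta^4\approx0.465,\qquad
\theta(2,2)=\tfrac12(\beta^2+\beta^3)\approx0.538 .
$$
Also $h(1-\beta)=\frac1{18}$, and $b(u,y)<0.7$ for $y\ge1$ in both regimes. Conditions (C1)–(C3) hold, so $\pi^{OA}>\pi^{AO}$ for all sufficiently small $\mu/\delta>0$.

### 3.2 Demand reversal

When borrowers are rare, information matters mainly when the uninformed lender runs out. The smaller lender runs out much more often, and this favours $AO$.

**Proposition 1 (Informing the larger lender at low demand).** *Let $c_1>c_2\ge1$, let $P$ be any finite fee set with $\alpha>\frac12$, and fix $\mu,\delta>0$. For all sufficiently small $\lambda>0$, both regimes have equilibria and $\pi^{AO}>\pi^{OA}$.*

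*Proof.* Implied constants below depend only on the supplies, $\mu$ and $\delta$. Values lie in $[0,\lambda/\delta]$, so opportunity costs are $O(\lambda)$. Reaching $(x,y)$ takes at least $C-x-y$ arrivals, so
$$
z_{(x,y)}=O(\lambda^{C-x-y}). \tag{17}
$$
Call level $x$ *accessible* if $a_O(x',v)\ge\frac12$ for all $x'>x$. This property does not depend on quotes at or below level $x$. Considering the event that the first $u-x$ transitions are bookings by $O$, we obtain
$$
z_{(x,v)}=\Omega(\lambda^{u-x})\qquad\text{on accessible levels}. \tag{18}
$$
Let $p_0$ be the largest fee $q$ for which $P\cap(q/2,q)$ is empty. The lowest fee has this property and $1$ does not, so $p_0$ exists and $p_0<1$.

**1. Existence.** Let $O$ always quote $p_0$. Let $A$ quote $p_0$ in contested states and $1$ when alone. Then $k_O=p_0\theta_\mu\ge0$. Equation (2) becomes the linear equation in the proof of Lemma 3, with boundary values $k(0,y)=2-p_0$ and $k(x,0)=p_0$. Hence $k_A\ge0$ as well.

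In a contested state, undercutting yields at most $p_0/2-k_i\le(p_0-k_i)/2$. For small $\lambda$, raising the quote gives $D_i\le-p_0/4$. Thus $A$ is locally optimal.

For a deviation by $O$, the term $D_O$ can be positive only in states $(x',0)$ on levels where the quote has been raised. If there are such levels, let $x$ be the highest. It is accessible after the deviation. In the sum of Lemma 2, state $(x,v)$ contributes at most $-p_0\,\Omega(\lambda^{u-x})$. The positive terms total $O(\lambda^{u-x+v})$, so the deviation is unprofitable for small $\lambda$.

The profile is therefore an equilibrium in each regime. Bookings in $(0,v)$ pay $1$, so (18) gives
$$
\pi^{AO}\ge p_0B+(1-p_0)\,\Omega(\lambda^{c_2+1}). \tag{19}
$$

**2. All equilibria.** Take any equilibrium and an accessible level $x\ge1$. Apply Lemma 2 to a change of quote on that level. By (17) and (18), every alternative quote of $O$ has $D_O(x,v)\le O(\lambda)$. Local optimality gives $D_A(x,v)\le0$.

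Since $P$ is finite and opportunity costs are $O(\lambda)$, for small $\lambda$ the quotes in $(x,v)$ form a pure equilibrium of the one-shot game with payoffs $a_ip_i$. They tie, because a loser would gain by matching. Their common value is at most $p_0$, because otherwise undercutting would pay.

Thus $p(x)\le p_0$ and level $x-1$ is accessible. Induction from $x=u$ shows that a booking can pay more than $p_0$ only on level $0$. By (17), $\pi^{OA}\le p_0B+O(\lambda^{c_1+1})$. Comparison with (19) completes the proof. ∎

**Corollary 1 (Low, intermediate and high demand).** *Let $c_1>c_2\ge1$ and let $P$ be regular with $\alpha>\frac12$. Whenever $\mu/\delta>0$ is sufficiently small:*

1. *$\pi^{AO}>\pi^{OA}$ for all sufficiently small $\lambda$;*
2. *$\pi^{OA}>\pi^{AO}$ on a nonempty open interval of $\lambda$;*
3. *$\pi^{OA}=\pi^{AO}=B$ for all sufficiently large $\lambda$.*

*Both regimes have equilibria in each of these ranges.*

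*Proof.* Apply Proposition 1, Theorem 1 and Lemma 3, respectively. ∎

### 3.3 The role of slow returns

For supplies $(2,1)$ and two fees with ratio between $0.74$ and $0.76$, Proposition 1 of [2] gives an $OA$ advantage at every ratio $\mu/\delta$. The next result shows that this cannot hold throughout the setting of Theorem 1.

**Proposition 2 (No advantage at a given return rate).** *Let $c_2\ge2$ and $c_1\ge c_2+2$, and fix $\mu,\delta>0$. There is $\alpha_0>\frac12$ with the following property. For $P=\{\alpha,1\}$ with $\frac12<\alpha<\alpha_0$, and for every $\lambda>0$, both regimes have equilibria and $\pi^{OA}\le\pi^{AO}$.*

*Proof.* Restrict attention to $\alpha\in(\frac12,\frac34]$. If $\theta_\mu\ge\kappa$ in all contested states, Lemma 3 gives the conclusion. Suppose otherwise.

Appendix A shows that, for $\lambda$ below a threshold independent of $\alpha$, every $OA$ equilibrium has $p(x)=\alpha$ for all $x\ge2$. The existence argument of Proposition 1 also holds uniformly in $\alpha$, since $p_0=\alpha>\frac12$. By (17), (19) and $h\ge\frac14$,
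$$
\pi^{OA}\le\alpha B+O(\lambda^{c_1}),\qquad \pi^{AO}\ge\alpha B+\Omega(\lambda^{c_2+1}).
$$
As $c_1>c_2+1$, the conclusion holds for all $\lambda<\lambda_1$, where $\lambda_1>0$ does not depend on $\alpha$.

Now choose $\alpha_0\in(\frac12,\frac34]$ so that $2\alpha_0-1$ is at most the right side of (3) at $\lambda_1$. That expression increases in $\lambda$, so Lemma 3 covers every $\lambda\ge\lambda_1$. ∎

## 4 Conclusion and Future Work

For two lenders with unequal supplies and a regular fee set, the two highest fees determine whether informing the smaller lender can ever give a higher best equilibrium payoff than informing the larger. It can exactly when their ratio exceeds one half. With sufficiently slow returns, demand then reverses the ranking for every pair of unequal supplies. No single bound on the return rate works for all such games.

We have not determined what happens for irregular fee sets with $\alpha>\frac12$ at intermediate demand. There, a small second undercut may destroy the equilibrium of Step 3. It also remains open to characterise the supplies for which both lenders can gain from the reassignment, and to extend the comparison to three or more lenders.

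## A The Role of Slow Returns: Equilibrium Verification

Fix $\mu,\delta>0$ and $v\ge2$. Let $P=\{\alpha,1\}$ with $\frac12<\alpha\le\frac34$. We show that, for small $\lambda$, an equilibrium with a high level $x\ge2$ can exist only if $\theta_\mu\ge\kappa$ in all contested states. All constants and thresholds below are independent of $\alpha$.

Opportunity costs are $O(\lambda)$, so $A$ matches in every contested state on a low level. As in Step 2 of Proposition 1, a certain loser in $(x,v)$ on an accessible level would gain by matching, since $D_i(x,v)\ge\frac14-O(\lambda)$. Hence every level is accessible, and the quotes tie in each $(x,v)$ with $x\ge1$.

**1. Incentives on a high level.** Let $x\ge2$ be high. Since $A$ matches in $(x,v)$,
$$
k_A(x,v)\ge\kappa>0. \tag{20}
$$
In particular, $\kappa=O(\lambda)$.

Suppose $O$ lowers $p(x)$ to $\alpha$. Then $D_O(x,v)=[\kappa-k_O(x,v)]/2$. In the other contested states on that level $D_O\ge-O(\lambda)$, and $D_O(x,0)=-h$. By (17) and (18), their state times relative to $(x,v)$ are $O(\lambda)$ and $O(\lambda^v)$, respectively. The deviation is unprofitable and $v\ge2$, so
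$$
k_O(x,v)\ge-O(\lambda^2). \tag{21}
$$

**2. Every level is high.** Let $Q^0$ be the generator with returns only. Since $Q=Q^0+O(\lambda)$ and $r_i=O(\lambda)$, equation (1) gives
$$
V_i=(\delta\,\mathrm{Id}-Q^0)^{-1}r_i+O(\lambda^2).
$$
Under $Q^0$, the chains started at $(x-1,v)$ and $(x,v-1)$ visit only contested states. In such a state on level $x'$, lender $A$ earns $p(x')/2+O(\lambda)$ per arrival: it either ties, or undercuts and receives $\alpha=\frac12+\frac\kappa2$. Lender $O$ earns at most $p(x')/2$, with equality when $y=v$.

For $x'\ge1$, let $M(x')$ be the expected discounted integral of $p/2$ under $Q^0$, starting on level $x'$. Then
$$
\begin{aligned}
k_A(x,v)&=\lambda\,[M(x-1)-M(x)]+O(\lambda^2),\\
k_O(x,v)&\le\lambda\,[M(x)-M(x-1)]+O(\lambda^2).
\end{aligned}
$$
With (20) and (21), this gives $|M(x)-M(x-1)|=O(\lambda)$.

The ratio $[M(x)-M(x-1)]/h$ is determined by $u,\mu,\delta,x$ and the set of high levels. It therefore takes finitely many values. Since $h\ge\frac14$, it must vanish for small $\lambda$. The equation
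$$
\delta M(x-1)=\tfrac12p(x-1)+\mu(u-x+1)\,[M(x)-M(x-1)]
$$
then gives $\delta M(x)=\delta M(x-1)=p(x-1)/2$.

Level $x$ is high, so $\delta M(x)>\alpha/2$. Hence $p(x-1)=1$ and $\delta M(x-1)=\frac12$, which forces every level from $x-1$ upwards to be high. Repeating the argument downwards shows that every positive level is high. In particular, (20) holds for all $x\ge1$.

**3. The informed lender's cost is smallest at $y=v$.** Against $p\equiv1$, optimal quotes give
$$
G(k)=\max\{(1-k)/2,\ \alpha-k\},\qquad H(k)=\max\{(1+k)/2,\ \alpha\}.
$$
Both $H$ and $-G$ are nondecreasing, with $H(1)=1$ and $G(1)=0$.

Run value iteration for $A$ from the zero function, uniformised at rate $\lambda+C\mu$. It is a contraction, so it converges to $V_A$. Extend the opportunity costs of each iterate by $1$ on the axes. They satisfy (2), with the new iterate on the left and the previous one on the right.

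We check that each iterate has $k\le1$ and is nonincreasing in $y$. Both properties hold initially. The first is preserved because $H-G\le1$ and the return coefficients sum to $C-1$. It also gives the comparison between $y=0$ and $y=1$. For $1\le y<v$, the arrival term in (2) is nonincreasing in $y$, by monotonicity of $H$ and $-G$. So is $(u-x)k(x+1,y)$. The remaining return terms at $y$, minus those at $y+1$, equal $\mu$ times
$$
(v-y-1)\,[k(x,y+1)-k(x,y+2)]+(x+y-1)\,[k(x,y)-k(x,y+1)]\ \ge\ 0 .
$$

In the limit, $k_A(x,y)\ge k_A(x,v)\ge\kappa$ in every contested state. Replacing all of $A$'s quotes by $1$ therefore gives $D_A=0$, and Lemma 2 shows that its values are unchanged. The resulting profile is $\bar\sigma$. By Lemma 3, $\theta_\mu=k_A\ge\kappa$ in every contested state, as claimed. ∎
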